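\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}

\begin{document}

\title{On rates of convergence for misspecified posterior distributions
when the observations are dependent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{SUMMARY}
\end{center}

We remove the assumption of independent observations from the theorem of Lian (2007) on posterior rates in misspecified models. The posterior, the conditions on the prior and the rate are left unchanged. For a stationary $\rho$-mixing Markov chain with transition density $k$ relative to its marginal, we show that the theorem holds at a polynomial rate $\epsilon_n$ if and only if $\pr\{k(X_0,X_1)>n\}=O(\epsilon_n^2)$. A corresponding sufficient condition is given for general stationary sequences. Almost sure consistency holds for every stationary ergodic sequence with finite mutual information between the present and the past, and for $\rho$-mixing chains this condition is also necessary.

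\vspace{0.1in}
\noindent\textit{Some key words}: $\alpha$-covering; Bayesian nonparametrics; Markov chain; Misspecification; Mutual information; Supermartingale.

\section{INTRODUCTION}

A Bayesian who wants to learn the common distribution $P_0$ of observations $X_1,\ldots,X_n$ puts a prior $\Pi$ on a collection $\mathcal{P}$ of distributions and reports
\begin{equation}\label{post}
\Pi^n(A)=\frac{\int_A\prod_{i=1}^np(X_i)\,d\Pi(P)}{\int\prod_{i=1}^np(X_i)\,d\Pi(P)} .
\end{equation}
Two assumptions lie behind this formula. One is that $P_0$ belongs to $\mathcal{P}$, and the other is that the observations are independent. We ask how (\ref{post}) behaves when both are false.

When both are true the theory is well established. Consistency was studied by Schwartz (1965) and Barron et al.\ (1999), and Ghosal et al.\ (2000) obtained rates from exponentially powerful tests. Walker (2003, 2004) and Walker et al.\ (2007) replaced the tests by a supermartingale, which leads to conditions on sums of powers of prior masses.

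If $P_0\notin\mathcal{P}$, the natural target is the element $P^*$ of $\mathcal{P}$ nearest to $P_0$ in Kullback-Leibler divergence. Given a semi-metric $d$, the posterior has rate $\epsilon_n$ if, for all large $M$,
\begin{equation}\label{rate}
\Pi^n\{P:d(P,P^*)\ge M\epsilon_n\}\rightarrow0\quad\mbox{in probability}.
\end{equation}
Kleijn \& van der Vaart (2006) proved (\ref{rate}) by means of tests. Theorem 1 of Lian (2007) proves it by Walker's method, from a summability condition and a prior mass condition. Further results for independent data are due to De Blasi \& Walker (2013) and Ramamoorthi et al.\ (2015). Bhattacharya et al.\ (2019) and Gr\"unwald \& Mehta (2020) treat tempered likelihoods.

For dependent data, Ghosal \& van der Vaart (2007) and Xing (2008) give rates when the joint law is correctly modelled. The closest results that allow it to be wrong are those of Shalizi (2009) and Mildner (2026). They cover much more general likelihoods than (\ref{post}), but they take as a hypothesis some control of the log-likelihood over the model, under the dependent law. Shalizi assumes uniform convergence on sieves, with a condition on its speed. Mildner, who also reports a counterexample to Shalizi's rate theorem, assumes an almost sure bound on the prior mass of the set where the log-likelihood strays from its limit. Jambhale (2026) studies inverse problems with correlated errors. Outside the Bayesian setting, Lecestre (2023) uses mutual information to compare spaced subsamples with independent ones. None of these works determines when the conditions of the independent theory, which involve only the marginal $P_0$, remain sufficient.

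We answer this question in terms of a single random variable $\kappa$, the conditional density of $X_1$ given the past, relative to $P_0$ and evaluated at $X_1$. Our main result, Theorem \ref{th:main}, says that for a $\rho$-mixing Markov chain and a polynomial rate, Lian's theorem is true exactly when $\pr(\kappa>n)=O(\epsilon_n^2)$. No logarithm is lost, and nothing is added to his conditions on the model and the prior. Theorem \ref{th:general} drops the Markov property, and reduces to Lian's theorem for independent data. Theorem \ref{th:cons} identifies $E\log\kappa<\infty$ as the corresponding condition for almost sure consistency.

The notation and three tools are set out in \S 2. The theorems are proved in \S 3, and \S 4 gives an example and describes what remains open.

\section{PRELIMINARIES}

Let $(X_i)_{i\in\mathbb{Z}}$ be a stationary sequence in a standard Borel space, with marginal distribution $P_0$. We write $\pr$ and $E$ for probability and expectation under its law, $E_0$ for integration with respect to $P_0$, and $P_0^n$ for the product measure. The distributions $P_0$ and $P\in\mathcal{P}$ have densities $p_0$ and $p$ with respect to a common $\sigma$-finite measure, and $(P,x)\mapsto p(x)$ is measurable. We suppose that $P^*\in\mathcal{P}$ minimizes $E_0\log(p_0/p)$ and that the minimum is finite. Put
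\[
L_n(A)=\int_A\prod_{i=1}^n\frac{p}{p^*}(X_i)\,d\Pi(P),\qquad I_n=L_n(\mathcal{P}),
\]
so that $\Pi^n(A)=L_n(A)/I_n$.

Let $\mathcal{F}_i=\sigma(X_j:j\le i)$. We assume throughout that, given $\mathcal{F}_{i-1}$, the variable $X_i$ has a density $k_i(\cdot)$ with respect to $P_0$. It is taken to be the same jointly measurable function of the past for every $i$. We write
\[
\kappa_i=k_i(X_i),\qquad\kappa=\kappa_1 .
\]
The law of $(X_1,\ldots,X_n)$ is then absolutely continuous with respect to $P_0^n$, so $I_n<\infty$ almost surely. For independent observations $\kappa=1$.

Let $0<\alpha<1$. As in Lian (2007), an $\alpha$-covering of $A=\{P\in\mathcal{P}:d(P,P^*)\ge\epsilon\}$ is a countable cover by convex sets of distributions $A_j$, with $A_j\cap\mathcal{P}$ measurable, such that
\begin{equation}\label{cover}
E_0(p/p^*)^\alpha\le e^{-\epsilon^2/4}\qquad(P\in A_j).
\end{equation}
The first lemma is the argument of Walker and Lian. It concerns the product measure, with $L_n(A)$ regarded as a function of the sample.

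\begin{lemma}\label{lem:walker}
If $\{A_j\}$ is an $\alpha$-covering of $A$, then
\[
\int\min\{1,L_n(A)\}\,dP_0^n\le e^{-n\epsilon^2/4}\sum_j\Pi(A_j)^\alpha .
\]
\end{lemma}
\textit{Proof}. An arbitrary mixture of densities in $A_j$ is $P_0$-almost everywhere a limit of averages of independent draws from the mixing measure. By Fatou's lemma it satisfies (\ref{cover}). Now $L_{i+1}(A_j)=L_i(A_j)(\bar p/p^*)(X_{i+1})$, where $\bar p$ is such a mixture, determined by $X_1,\ldots,X_i$. Integrating out one coordinate at a time gives $\int L_n(A_j)^\alpha dP_0^n\le e^{-n\epsilon^2/4}\Pi(A_j)^\alpha$. Finally, $\min\{1,L_n(A)\}\le\sum_jL_n(A_j)^\alpha$. $\Box$

\medskip
For the denominator we use the neighbourhood
\[
B(\epsilon)=\{P\in\mathcal{P}:E_0\log(p^*/p)\le\epsilon^2,\ E_0\{\log(p^*/p)\}^2\le\epsilon^2\}.
\]
Suppose that $\Pi\{B(\epsilon)\}>0$, and let $g$ be the average of $\log(p^*/p)$ under $\Pi$ conditioned on $B(\epsilon)$. Jensen's inequality gives
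\begin{equation}\label{jensen}
I_n\ge\Pi\{B(\epsilon)\}\exp\Big\{-\sum_{i=1}^ng(X_i)\Big\},\qquad E_0g\le\epsilon^2,\qquad E_0g^2\le\epsilon^2 .
\end{equation}

To apply Lemma \ref{lem:walker} to dependent data we have to change the measure. The likelihood ratio $\prod_i\kappa_i$ typically grows exponentially in $n$, which is far too fast. However, $L_n(A)$ does not depend on the order of the observations, and for such functions a much smaller factor is enough.

Let $h_i(\cdot)$ be finite nonnegative random functions, jointly measurable and determined by $\mathcal{F}_{i-1}$, with $h_i(X_i)>0$ almost surely. Put $m_i=n-i+1$ and
\begin{equation}\label{W}
\bar h_i=\frac1{m_i}\sum_{j=i}^nh_i(X_j),\qquad W_n=\prod_{i=1}^n\frac{\kappa_i}{h_i(X_i)}\,\bar h_i .
\end{equation}
Weights of this kind occur in sequential importance sampling for permanents (Rasmussen, 1994; Alimohammadi et al., 2023) and in the proof of Bregman's theorem by Radhakrishnan (1997). The next lemma adapts that idea to a stochastic process.

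\begin{lemma}\label{lem:key}
For every measurable $F\ge0$ that is symmetric in its $n$ arguments,
\[
E\{F(X_1,\ldots,X_n)/W_n\}\le\int F\,dP_0^n .
\]
\end{lemma}
\textit{Proof}. Ratios with a zero denominator are read as zero. Define
\[
u_i(x_i,\ldots,x_n)=\frac{h_i(x_i)}{k_i(x_i)\,m_i^{-1}\sum_{j=i}^nh_i(x_j)} .
\]
For $0\le l\le n$, let $H_l(x_{l+1},\ldots,x_n)$ be the function $F\prod_{i\le l}u_i$ with $X_1,\ldots,X_l$ substituted for $x_1,\ldots,x_l$. It is determined by $\mathcal{F}_l$ and is symmetric in its remaining arguments. Let $Z_l=\int H_l\,dP_0^{n-l}$. Then
\[
E(Z_l\mid\mathcal{F}_{l-1})=\int H_{l-1}\,u_l\,k_l(x_l)\,dP_0^{m_l}
\le\int H_{l-1}\,\frac{h_l(x_l)}{m_l^{-1}\sum_{j=l}^nh_l(x_j)}\,dP_0^{m_l}.
\]
By symmetry, the last integral is unchanged if the numerator $h_l(x_l)$ is replaced by $h_l(x_j)$ for any $j\ge l$. Averaging over $j$ shows that it is at most $Z_{l-1}$. Thus $(Z_l)$ is a supermartingale, with $Z_0=\int F\,dP_0^n$ and $Z_n=F(X_1,\ldots,X_n)/W_n$. $\Box$

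\medskip
Markov's inequality gives, for $z>0$,
\begin{equation}\label{transfer}
\pr\Big\{F(X_1,\ldots,X_n)>zW_n\int F\,dP_0^n\Big\}\le1/z .
\end{equation}
Taking $F=1$ in the lemma and using $\log^-x\le1/x$, we also get
\begin{equation}\label{logplus}
E\log^+W_n\le1+E\log W_n .
\end{equation}
Except in the proof of Theorem \ref{th:cons} we choose $h_i=k_i\wedge m_i$, in which case
\begin{equation}\label{logW}
\log W_n\le\sum_{i=1}^n\{\log^+(\kappa_i/m_i)+\bar h_i-1\}.
\end{equation}

The third tool is needed for the converse results. Like the counterexample of Barron et al.\ (1999), it uses densities with narrow spikes. Here the spikes come in pairs, placed so as to imitate consecutive observations. Fix a set $D$ with $0<P_0(D)<1$, and put $\psi=1_D-P_0(D)$ and $v=P_0(D)\{1-P_0(D)\}$.

\begin{lemma}\label{lem:pairs}
Let $G$ be a finite union of measurable rectangles with $P_0^2(G)>0$, let $J\ge1$ be an integer, and let $0<\tau,\omega\le1/2$. There is a finitely supported prior $\Gamma$, on distributions $P\ll P_0$ with $P(D)\ge P_0(D)+\tau v-\omega$, that has the following property. Almost surely, if $\{1,\ldots,n\}$ contains $J$ disjoint pairs $(i,i+1)$ with $(X_i,X_{i+1})\in G$, then
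\[
\int\prod_{i=1}^n\frac{dP}{dP_0}(X_i)\,d\Gamma(P)\ge
\Big\{\frac{\omega^2}{25JP_0^2(G)}\Big\}^J(1-\omega)^n\prod_{i=1}^n\{1+\tau\psi(X_i)\}.
\]
\end{lemma}
\textit{Proof}. Take a finite partition of the sample space such that $G$ is a union of products of cells. Null cells almost surely contain no observation and are ignored. Let $e_u$ be the indicator of the cell containing $u$, divided by the $P_0$-mass of that cell. Draw $(U_l,V_l)$, $l=1,\ldots,J$, independently from $P_0^2$ conditioned on $G$, and let $\Gamma$ be the law of the distribution with density
\[
\frac{dP}{dP_0}=(1-\omega)(1+\tau\psi)+\frac{\omega}{2J}\sum_{l=1}^J(e_{U_l}+e_{V_l}).
\]
Then $P(D)\ge(1-\omega)\{P_0(D)+\tau v\}\ge P_0(D)+\tau v-\omega$. For $(x,y)\in G$, the mean of $e_{U_l}(x)e_{V_l}(y)$ is $1/P_0^2(G)$.

Expand the product over $i$. Keep only the $J!$ terms in which the given pairs are matched one-to-one with the $(e_{U_l},e_{V_l})$ and every other index takes the first summand. Their total mean is
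\[
J!\,\Big(\frac{\omega}{2J}\Big)^{2J}P_0^2(G)^{-J}\prod_{i\ \mathrm{unpaired}}(1-\omega)\{1+\tau\psi(X_i)\}.
\]
The result follows from $J!\ge(J/e)^J$, $1+\tau\psi\le3/2$ and $9e<25$. $\Box$

\medskip
Our counterexamples give mass at least $1/2$ to $P_0$, so that $P^*=P_0$. They spread the rest over countably many priors $\Gamma$ with $\tau v>\omega$, and use $d(P,Q)=|P(D)-Q(D)|$. If $P(D)\ge P_0(D)+\epsilon$, the usual inequality between total variation and Hellinger affinity gives $E_0(p/p_0)^{1/2}\le(1-\epsilon^2)^{1/2}\le e^{-\epsilon^2/4}$. Hence, for every $\epsilon$, the single convex set
\begin{equation}\label{half}
\{P:P(D)\ge P_0(D)+\epsilon\}
\end{equation}
is a $1/2$-covering of $\{P\in\mathcal{P}:d(P,P_0)\ge\epsilon\}$.

\section{RATES OF CONVERGENCE}

Let $\epsilon_n\rightarrow0$ and $n\epsilon_n^2\rightarrow\infty$, and put $A_n=\{P\in\mathcal{P}:d(P,P^*)\ge M\epsilon_n\}$. The conditions of Lian's Theorem 1, in the form used in its proof, ask for constants $0<\alpha<1$ and $K,L>0$ such that

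\medskip
1) for every large $M$ and all large $n$, the set $A_n$ has an $\alpha$-covering $\{A_{n,j}\}$ with $\sum_j\Pi(A_{n,j})^\alpha\le e^{Kn\epsilon_n^2}$;

2) $\Pi\{B(\epsilon_n)\}\ge e^{-Ln\epsilon_n^2}$ for all large $n$.

\medskip
We call $\epsilon_n$ a polynomial rate if there are $0<s\le s'<1$ and $C$ with
\begin{equation}\label{poly}
C^{-1}(m/n)^{s'}\le\epsilon_n^2/\epsilon_m^2\le C(m/n)^s\qquad(1\le m\le n).
\end{equation}
This includes all the usual nonparametric rates $n^{-a}\{\log(n+1)\}^b$ with $0<a<1/2$. Below, $C<\infty$ and $0<\rho<1$ denote constants that may change from line to line.

Suppose first that $(X_i)$ is a Markov chain, so that $k_i(x)=k(X_{i-1},x)$. Both marginal integrals of $k$ with respect to $P_0$ equal one almost everywhere. The chain is $\rho$-mixing if its $t$-step transition operator has norm at most $C\rho^t$ on the mean zero functions in $L^2(P_0)$. This holds as soon as the maximal correlation of $X_0$ and $X_t$ is less than one for some $t$. It is true, for instance, of uniformly ergodic chains.

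Let $\zeta_i$ be a square integrable function of $(X_{i-1},X_i)$. For $i<j$, the Markov property gives $\cov(\zeta_i,\zeta_j)=\cov\{E(\zeta_i\mid X_i),E(\zeta_j\mid X_{j-1})\}$. For a $\rho$-mixing chain it follows that
\begin{equation}\label{variance}
\var\Big(\sum_i\zeta_i\Big)\le C\sum_iE\zeta_i^2 .
\end{equation}

\begin{lemma}\label{lem:W}
Let $(X_i)$ be a $\rho$-mixing Markov chain, let $\epsilon_n$ be a polynomial rate, and suppose that $\pr(\kappa>n)=O(\epsilon_n^2)$. Then there is a constant $C_0>0$ such that $\pr(\log W_n>C_0n\epsilon_n^2)\rightarrow0$.
\end{lemma}
\textit{Proof}. Write $\theta_u=\epsilon_{\lfloor u\rfloor}^2$ for $u\ge1$, so that $\pr(\kappa>u)\le C\theta_u$. Using (\ref{poly}) and integrating this tail bound, we obtain
\begin{equation}\label{tails}
\sum_{m\le n}\theta_m\le Cn\theta_n,\qquad E(\kappa\wedge u)\le Cu\theta_u,\qquad
E\{\log^+(\kappa/m)\}^r\le C\theta_m\quad(r=1,2).
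\end{equation}
Double integrals are with respect to $P_0^2$, and $\|\cdot\|$ is the norm of $L^2(P_0^2)$. We first show that, for $0<\gamma\le1$,
\begin{equation}\label{bilinear}
|f|\le C,\quad\|f\|^2\le C\gamma\theta_m/m\qquad\Longrightarrow\qquad\iint k|f|\le C\gamma^{s/4}\theta_m .
\end{equation}
Take $u=m\gamma^{-1/2}$. Then $\|k\wedge u\|^2\le E(\kappa\wedge u)\le Cm\gamma^{-1/2}\theta_m$, and so
\[
\iint k|f|\le\|k\wedge u\|\,\|f\|+C\,\pr(\kappa>u)\le C\gamma^{1/4}\theta_m+C\gamma^{s/2}\theta_m ,
\]
which proves (\ref{bilinear}).

Let the chain act on the second argument, and the reversed chain on the first:
\[
Tf(x,y)=\int f(x,z)k(y,z)\,dP_0(z),\qquad Sf(x,y)=\int f(z,y)k(z,x)\,dP_0(z).
\]
These operators do not increase the essential supremum of $|f|$, and they preserve the property of having mean zero in either argument. If $f$ has mean zero in its second argument, then $\|T^tf\|\le C\rho^t\|f\|$. The same holds for $S$ and the first argument.

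\textit{The mean}. Let $f_m$ be obtained from $(k\wedge m)/m$ by subtracting its two marginal integrals and adding its double integral. Then $f_m$ has mean zero in each argument, $|f_m|\le2$, and $\|f_m\|^2\le C\theta_m/m$ by (\ref{tails}). The marginal integrals of $k\wedge m$ are at most one, and its double integral is at least $1-\pr(\kappa>m)$. Hence
\[
k\wedge m\le mf_m+1+\pr(\kappa>m).
\]
Put $Y_{ab}=f_{n-a}(X_a,X_b)$ for $0\le a<b\le n$. The $i$th term of (\ref{logW}) is at most
\[
\xi_i=\log^+(\kappa_i/m_i)+\pr(\kappa>m_i)+\sum_{b=i}^nY_{i-1,b}.
\]
Condition $Y_{ab}$ first on $(X_a,X_{a+1})$, or on $(X_{b-1},X_b)$. With $m=n-a$, (\ref{bilinear}) gives
\begin{equation}\label{conditional}
\begin{split}
E|E(Y_{ab}\mid X_a)|&\le\iint k\,|T^{b-a-1}f_m|\le C\rho^{b-a}\theta_m,\\
E|E(Y_{ab}\mid X_b)|&\le\iint k\,|S^{b-a-1}f_m|\le C\rho^{b-a}\theta_m .
\end{split}
\end{equation}
Therefore $|E\xi_i|\le C\theta_{m_i}$, and there is a constant $C_1$ such that, for all $n$,
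\begin{equation}\label{mean}
\sum_{i=1}^n|E\xi_i|\le C_1n\theta_n .
\end{equation}

\textit{The variance}. Fix $0<\eta<1$, and let $\Xi$ be the sum of the $\xi_i$ with $m_i>\eta n$. We claim that $\var(\Xi)=O(n\theta_n)$. In this step the constants may depend on $\eta$, so that $\theta_m\le C\theta_n$ and $\|f_m\|^2\le C\theta_n/n$ for all the $m$ involved. The sum of the terms $\log^+(\kappa_i/m_i)$ has variance $O(n\theta_n)$ by (\ref{variance}) and (\ref{tails}). It remains to sum $|\cov(Y_{ab},Y_{a'b'})|$ over the indices with $a\le a'$.

Suppose that $b\le a'$. The covariance then equals that of $E(Y_{ab}\mid X_b)$ and $E(Y_{a'b'}\mid X_{a'})$. These variables are bounded by $2$, so (\ref{conditional}) also bounds their second moments. By $\rho$-mixing, the covariance is at most $C\rho^{b'-a}\theta_n$ in absolute value. These terms sum to $O(n\theta_n)$.

Suppose instead that $a\le a'<b$. Put $c=\min(b,b')$ and $t=a'-a+|b-b'|$. Given $(X_{a'},X_c)$, the variables $X_a$ and $X_{\max(b,b')}$ are independent. It follows that $EY_{ab}Y_{a'b'}=E\phi(X_{a'},X_c)$, where
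\[
\phi=\begin{cases}(S^{a'-a}f_{n-a})\,(T^{b'-b}f_{n-a'})&(b\le b'),\\
(S^{a'-a}T^{b-b'}f_{n-a})\,f_{n-a'}&(b>b').\end{cases}
\]
We have $|\phi|\le4$, and $\iint|\phi|\le C\rho^t\theta_n/n$ by the Cauchy-Schwarz inequality. Let $\tilde\phi$ be $\phi$ centred in its second argument, so that $|\tilde\phi|\le8$ and $\|\tilde\phi\|^2\le4\iint|\phi|$. By (\ref{bilinear}),
\[
|EY_{ab}Y_{a'b'}|=\Big|\iint\phi+\iint k\,T^{c-a'-1}\tilde\phi\Big|\le C\rho^t\theta_n\,(n^{-1}+\rho^{c-a'}).
\]
Summing over $a'$, $c$, $a'-a$ and $b-b'$ gives $O(n\theta_n)$. Also $|EY_{ab}\,EY_{a'b'}|\le C\rho^{(b-a)+(b'-a')}\theta_n^2$ by (\ref{conditional}), and over $a\le a'<b$ this sums to $O(n\theta_n^2)$. The claim is proved.

\textit{Conclusion}. Since $n\theta_n\rightarrow\infty$, Chebyshev's inequality and (\ref{mean}) show that $\Xi\le(C_1+1)n\theta_n$ with probability tending to one. The factors of $W_n$ not accounted for by $\Xi$ are the last $l=\lfloor\eta n\rfloor$, and by stationarity their product has the law of $W_l$. By (\ref{logplus}), (\ref{mean}) and (\ref{poly}),
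\[
E\log^+W_l\le1+C_1l\theta_l\le1+C_2\eta^{1-s'}n\theta_n ,
\]
where $C_2$ does not depend on $\eta$. Hence
\[
\limsup_n\pr\{\log W_n>(C_1+2)n\theta_n\}\le C_2\eta^{1-s'},
\]
and we let $\eta\rightarrow0$. $\Box$

\medskip
We can now prove the main result.

\begin{theorem}\label{th:main}
Let $(X_i)$ be a stationary $\rho$-mixing Markov chain with marginal $P_0$ and transition density $k$ relative to $P_0$, and let $\epsilon_n$ be a polynomial rate. The following are equivalent.

(i) $\pr\{k(X_0,X_1)>n\}=O(\epsilon_n^2)$.

(ii) For every model, semi-metric and prior that satisfy 1) and 2), and for all sufficiently large $M$,
\[
\Pi^n\{P:d(P,P^*)\ge M\epsilon_n\}\rightarrow0\quad\mbox{in probability}.
\]

\noindent If (i) fails, there is a fixed prior, satisfying 1) and 2) and giving mass at least $1/2$ to $P_0$, and a subsequence along which this posterior mass tends to one in probability for every $M$.
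\end{theorem}
\textit{Proof}. Assume (i). Apply (\ref{transfer}) with $F=\min\{1,L_n(A_n)\}$ and $z=e^{n\epsilon_n^2}$. By Lemmas \ref{lem:walker} and \ref{lem:W} and condition 1), with probability tending to one,
\begin{equation}\label{num}
\min\{1,L_n(A_n)\}\le\exp\{(K+C_0+1-M^2/4)n\epsilon_n^2\}.
\end{equation}
Take $\epsilon=\epsilon_n$ in (\ref{jensen}). By (\ref{variance}), $\sum_ig(X_i)$ has variance $O(n\epsilon_n^2)$, so it is at most $2n\epsilon_n^2$ with probability tending to one. On that event, condition 2) gives
\begin{equation}\label{den}
I_n\ge\exp\{-(L+2)n\epsilon_n^2\}.
\end{equation}
If $M^2/4>K+L+C_0+3$, the right side of (\ref{num}) is less than one, and therefore bounds $L_n(A_n)$ itself. Dividing by (\ref{den}) proves (ii).

Now suppose that (i) fails. Then $P_0$ is not a point mass, so a set $D$ as in \S 2 exists. Put $\Lambda=10e^{36}$ and $\omega_n=\pr(\kappa>\Lambda n)$, which decreases to zero. By (\ref{poly}) there is a subsequence along which $\omega_n/\epsilon_n^2\rightarrow\infty$, and hence $n\omega_n\rightarrow\infty$. We consider only large $n$ in this subsequence.

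Let $\nu$ be the law of $(X_0,X_1)$. The set $\{k>\Lambda n\}$ has $\nu$-measure $\omega_n$ and $P_0^2$-measure at most $\omega_n/(\Lambda n)$. Approximating it in the measure $\nu+P_0^2$, we find a finite union of rectangles $G_n$ with
\[
\nu(G_n)\ge\omega_n/2,\qquad0<P_0^2(G_n)\le2\omega_n/(\Lambda n).
\]
The number of $l\le n/2$ with $(X_{2l-1},X_{2l})\in G_n$ has mean at least $\lfloor n/2\rfloor\omega_n/2$. By (\ref{variance}), its variance is at most $C$ times its mean. It is therefore at least $J=\lfloor n\omega_n/5\rfloor$ with probability tending to one.

Let $\Gamma_n$ be given by Lemma \ref{lem:pairs} with this $J$ and with $G=G_n$, $\omega=\omega_n$ and $\tau=\omega_n^{1/2}$. Every $P$ in its support has $d(P,P_0)\ge v\omega_n^{1/2}/2$. In the bound of that lemma, the first factor is at least $(\Lambda/10)^J\ge e^{6n\omega_n}$, and the second is at least $e^{-2n\omega_n}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the logarithm of the third is at least
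\[
\tau\sum_{i=1}^n\psi(X_i)-n\tau^2=O_p\{(n\omega_n)^{1/2}\}-n\omega_n ,
\]
where we used (\ref{variance}). Consequently, with probability tending to one,
\begin{equation}\label{large}
\int\prod_{i=1}^n\frac{dP}{dP_0}(X_i)\,d\Gamma_n(P)\ge e^{2n\omega_n}.
\end{equation}

It remains to combine the $\Gamma_n$ into one prior. By absolute continuity, there are $\eta_n>0$ such that every set of $P_0^n$-measure at most $\eta_n$ contains $(X_1,\ldots,X_n)$ with probability at most $1/n$. Choose $n_1<n_2<\cdots$ in the subsequence, growing so fast that $w_l=\exp(-n_l\omega_{n_l})$ satisfies
\[
\sum_lw_l\le1/2,\qquad\sum_{l'>l}w_{l'}\le\eta_{n_l}\quad(l\ge1).
\]
Let $\Pi$ be $\sum_lw_l\Gamma_{n_l}$, with the remaining mass placed at $P_0$. Condition 1) holds with the covering (\ref{half}), and 2) holds because of the atom.

Take $n=n_l$. The atom contributes at most one to $I_n$. The contribution of the components with $l'>l$ has $P_0^n$-integral at most $\eta_n$, so it exceeds one with probability at most $1/n$. The components with $l'\le l$ are supported on $\{d(P,P_0)\ge v\omega_n^{1/2}/2\}$. By (\ref{large}), they contribute at least $e^{n\omega_n}$ with probability tending to one. Thus the posterior mass of this set tends to one along $(n_l)$, while $\omega_n^{1/2}/\epsilon_n\rightarrow\infty$. $\Box$

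\medskip
In the implication from (i) to (ii) the prior may depend on $n$. Moreover, condition 1) was used only to make $\int\min\{1,L_n(A_n)\}dP_0^n$ smaller than $e^{-C'n\epsilon_n^2}$ for a large constant $C'$. Any test $\varphi_n$ satisfies $\min\{1,L_n(A_n)\}\le\varphi_n+(1-\varphi_n)L_n(A_n)$. Tests with errors of this order under the product measure, such as those constructed by Kleijn \& van der Vaart (2006), can therefore take the place of 1).

We next drop the Markov property and the restriction to polynomial rates. Let $\beta_t$ be the total variation distance, taken as a supremum over events, between the joint law of $\{(X_j)_{j\le0},X_t\}$ and the product of its two marginals. It is at most the usual coefficient of absolute regularity. Put $\lambda_m=E\log(1+\kappa/m)$ and
\[
n\delta_n^2=1+\sum_{m=1}^n\Big\{E\log^+(\kappa/m)+\sum_{t=1}^m\min(\lambda_m,\beta_t)\Big\}.
\]

\begin{theorem}\label{th:general}
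Let $(X_i)$ be stationary. If 1) and 2) hold and $\delta_n=o(\epsilon_n)$, then $\Pi^n\{P:d(P,P^*)\ge M\epsilon_n\}\rightarrow0$ in probability for all sufficiently large $M$.
\end{theorem}
\textit{Proof}. Let $h=k_1\wedge m$ and $t\ge1$. Since $0\le h\le m$ and $\int h\,dP_0\le1$, we have $Eh(X_t)\le1+m\beta_t$. For nonnegative $a$ and $b$ we have $(a\wedge m)b\le(a\wedge m)a+(b\wedge m)b$, and so
\[
Eh(X_t)=E\int(k_1\wedge m)k_t\,dP_0\le2E(\kappa\wedge m)\le3m\lambda_m .
\]
By stationarity, $E\bar h_i-1\le3\sum_{t\le m_i}\min(\lambda_{m_i},\beta_t)$. Now (\ref{logplus}) and (\ref{logW}) give $E\log^+W_n\le3n\delta_n^2$. Hence (\ref{num}) holds with $C_0=1$, with probability tending to one.

For the denominator we use an exponential bound in the style of Catoni (2012). Take $\epsilon=\epsilon_n$ in (\ref{jensen}) and put $f=(\delta_n/\epsilon_n)(g-E_0g)$, so that $E_0f=0$ and $E_0f^2\le\delta_n^2$. As $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$, the symmetric function $F=\exp\sum_i\{f(x_i)-f(x_i)^2/2\}$ has $\int F\,dP_0^n\le e^{n\delta_n^2/2}$. By (\ref{transfer}), with probability at least $1-1/z$,
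\[
\sum_{i=1}^nf(X_i)\le\frac12\sum_{i=1}^nf(X_i)^2+\frac{n\delta_n^2}2+\log^+W_n+\log z .
\]
For fixed $z$ the right side is $O_p(n\delta_n^2)$. Therefore $\sum_ig(X_i)\le n\epsilon_n^2+O_p(n\epsilon_n\delta_n)$, and (\ref{den}) holds with probability tending to one. The proof is finished as before. $\Box$

\medskip
For independent data $n\delta_n^2=1$, and Theorem \ref{th:general} is exactly Lian's Theorem 1. If $\beta_t$ decreases geometrically, the inner sum in $\delta_n$ is at most $C\{\lambda_m\log(m+1)+1/m\}$. Since $\lambda_m=\int_0^\infty\pr(\kappa>u)(m+u)^{-1}du$, a polynomial rate is then preserved whenever $\pr(\kappa>n)=o(\epsilon_n^2/\log n)$. Up to a logarithm, criterion (i) is thus sufficient without the Markov property.

For consistency, ergodicity can replace mixing. The relevant quantity is $E\log\kappa$, the mutual information between $X_1$ and the past.

\begin{theorem}\label{th:cons}
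(a) Let $(X_i)$ be stationary and ergodic with $E\log\kappa<\infty$. Suppose that $\Pi\{B(\eta)\}>0$ for all $\eta>0$, and that $A=\{P:d(P,P^*)\ge\epsilon\}$ has an $\alpha$-covering with $\sum_j\Pi(A_j)^\alpha<\infty$. Then, almost surely,
\[
\limsup_nn^{-1}\log\Pi^n(A)\le-\epsilon^2/4 .
\]

(b) Let $(X_i)$ be a stationary $\rho$-mixing Markov chain with $E\log\kappa=\infty$. There is a prior that satisfies the conditions of (a) for every $\epsilon>0$, and for which $\limsup_n\Pi^n(A)=1$ almost surely for some $\epsilon>0$.
\end{theorem}
\textit{Proof}. (a) Fix $0<\eta<\epsilon^2/4$. The mutual information of two random elements is the supremum of that of their quantizations by finite partitions (Pinsker, 1964, Ch.\ 2). Choose such partitions for the past and for $X_1$, with mutual information at least $E\log\kappa-\eta$. Let $h_1(x)$ be the conditional probability of the cell containing $x$, given the cell containing the past, divided by its unconditional probability. Put $h_1=1$ on null cells, and define $h_i$ by shifting. The $h_i$ range over a finite set of bounded functions, each with $P_0$-integral one, and $E\log\{\kappa/h_1(X_1)\}\le\eta$.

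Apply the ergodic theorem to each of these functions. Almost surely, for every $\gamma>0$, we get $\bar h_i\rightarrow1$ uniformly in $i\le(1-\gamma)n$. The other $\bar h_i$ are bounded by a constant, so $\limsup n^{-1}\sum_i\log\bar h_i\le0$. The ergodic theorem for $\log\{\kappa_i/h_i(X_i)\}$ then gives $\limsup n^{-1}\log W_n\le\eta$.

Use (\ref{transfer}) with $F=\min\{1,L_n(A)\}$ and $z=n^2$. Lemma \ref{lem:walker} and the Borel-Cantelli lemma give $\limsup n^{-1}\log L_n(A)\le\eta-\epsilon^2/4$ almost surely. By (\ref{jensen}) for $B(\eta)$ and the ergodic theorem, $\liminf n^{-1}\log I_n\ge-\eta^2$. Let $\eta\rightarrow0$ along a sequence.

(b) With $\nu$ the law of $(X_0,X_1)$, the assumption gives $\sum_n\nu(k>9^n)=\infty$. As before, choose finite unions of rectangles $G_n$ with $\nu(G_n)\ge\nu(k>9^n)/2$ and $0<P_0^2(G_n)\le2\cdot9^{-n}$. The number of $i\le n$ with $(X_{i-1},X_i)\in G_i$ has mean tending to infinity, and by (\ref{variance}) its variance is at most $C$ times its mean. Being nondecreasing in $n$, it tends to infinity almost surely.

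Let $\Gamma_n$ be given by Lemma \ref{lem:pairs} with $G=G_n$, $J=1$, $\tau=1/2$ and $\omega=v/4$. Let $\Pi$ be $\sum_{n\ge2}2^{-n}\Gamma_n$, with the remaining mass $1/2$ placed at $P_0$. The conditions of (a) on the prior hold, by (\ref{half}). For $\epsilon=v/4$, every $\Gamma_n$ is supported on $A$, so $I_n=L_n(A)+1/2$. Whenever $(X_{n-1},X_n)\in G_n$, Lemma \ref{lem:pairs} gives
\[
L_n(A)\ge2^{-n}\,\frac{\omega^29^n}{50}\,4^{-n}=\frac{\omega^2}{50}\Big(\frac98\Big)^n .
\]
Almost surely this happens for infinitely many $n$. $\Box$

\section{DISCUSSION}

A simple example shows what the criteria measure. Let $(X_i)$ be a stationary random walk on the circle of length one, whose steps have density proportional to $|z|^{-\gamma}$ on $[-1/2,1/2]$, where $0<\gamma<1$. A quantile transformation gives it any prescribed marginal density on the line. The step density is bounded below, so the chain is $\rho$-mixing, and $\pr(\kappa>n)$ has exact order $n^{-(1-\gamma)/\gamma}$. For $0<a<1/2$, conditions 1) and 2) therefore guarantee the rate $n^{-a}$ if and only if $\gamma\le1/(1+2a)$. If the step density is proportional to $1/(|z|\log^2|z|)$, then $E\log\kappa=\infty$ and almost sure consistency can fail. These conclusions persist if each step is replaced, with probability $1-\eta$, by a uniform one. The maximal correlation at lag $t$ is then at most $\eta^t$, so fast geometric mixing is no substitute for a condition on $\kappa$.

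Han \& Niles-Weed (2024) show that a random permutation of independent but not identically distributed observations is often contiguous to an independent and identically distributed sample. Theorem \ref{th:main} cannot be obtained from a comparison of that type. If $n\,\pr(\kappa>n)\rightarrow\infty$, as in the example with $\gamma>1/2$, then the symmetric statistic in (\ref{large}) has mean one under $P_0^n$ and tends to infinity under the chain. The two unordered samples are asymptotically singular, and the posterior nevertheless keeps its rate whenever (i) holds.

Our necessity statements concern a guarantee for all priors that satisfy the conditions, and a particular prior may tolerate more dependence. They are proved only for first-order $\rho$-mixing chains, and the characterization of rates is restricted to the polynomial range (\ref{poly}). We do not claim that the condition of Theorem \ref{th:general} is necessary. For chains of higher order, an exact criterion will presumably involve the joint densities of more than two observations.

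\section*{REFERENCES}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alimohammadi, Y., Diaconis, P., Roghani, M. \& Saberi, A. (2023). Sequential importance sampling for estimating expectations over the space of perfect matchings. \textit{Ann. Appl. Probab.} \textbf{33}, 999--1033.
\item Barron, A., Schervish, M. J. \& Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \textit{Ann. Statist.} \textbf{27}, 536--61.
\item Bhattacharya, A., Pati, D. \& Yang, Y. (2019). Bayesian fractional posteriors. \textit{Ann. Statist.} \textbf{47}, 39--66.
\item Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{48}, 1148--85.
\item De Blasi, P. \& Walker, S. G. (2013). Bayesian asymptotics with misspecified models. \textit{Statist. Sinica} \textbf{23}, 169--87.
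\item Ghosal, S., Ghosh, J. K. \& van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \textit{Ann. Statist.} \textbf{28}, 500--31.
\item Ghosal, S. \& van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. \textit{Ann. Statist.} \textbf{35}, 192--223.
\item Gr\"unwald, P. D. \& Mehta, N. A. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \textit{J. Mach. Learn. Res.} \textbf{21}(56), 1--80.
\item Han, Y. \& Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Jambhale, A. (2026). Posterior consistency under dependent errors in non-linear inverse problems with applications to time evolution equations. arXiv:2610.07240.
\item Kleijn, B. J. K. \& van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. \textit{Ann. Statist.} \textbf{34}, 837--77.
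\item Lecestre, A. (2023). Robust estimation for ergodic Markovian processes. arXiv:2307.03666.
\item Lian, H. (2007). On rates of convergence for posterior distributions under misspecification. arXiv:math/0702126.
\item Mildner, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.
\item Pinsker, M. S. (1964). \textit{Information and Information Stability of Random Variables and Processes}. San Francisco: Holden-Day.
\item Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. \textit{J. Combin. Theory} A \textbf{77}, 161--4.
\item Ramamoorthi, R. V., Sriram, K. \& Martin, R. (2015). On posterior concentration in misspecified models. \textit{Bayesian Anal.} \textbf{10}, 759--89.
\item Rasmussen, L. E. (1994). Approximating the permanent: a simple approach. \textit{Random Structures Algorithms} \textbf{5}, 349--61.
\item Schwartz, L. (1965). On Bayes procedures. \textit{Z. Wahr. verw. Geb.} \textbf{4}, 10--26.
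\item Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. \textit{Electron. J. Statist.} \textbf{3}, 1039--74.
\item Walker, S. G. (2003). On sufficient conditions for Bayesian consistency. \textit{Biometrika} \textbf{90}, 482--8.
\item Walker, S. G. (2004). New approaches to Bayesian consistency. \textit{Ann. Statist.} \textbf{32}, 2028--43.
\item Walker, S. G., Lijoi, A. \& Pr\"unster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. \textit{Ann. Statist.} \textbf{35}, 738--46.
\item Xing, Y. (2008). Convergence rates of posterior distributions for observations without the iid structure. arXiv:0811.4677.
\end{list}}

\end{document}
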